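\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cyc}{\mathcal{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ones}{\mathbf{1}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\supp}{supp}

\title{On the Lattice Rank of Tseitin Polytopes: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we give a short proof of the theorem of Dash and Dubey that Tseitin polytopes of expanders have linear rank with respect to $t$-dimensional lattice cuts. For a graph with an odd number $n$ of vertices and edge expansion $c>t+1$, their lower bound is $(c-t-1)n/(2t)$. Our proof is a single induction over subspaces of the cycle space, in which each round of cuts costs at most $t$ dimensions. It is self-contained, and it gives the bound $(c-2)n/(2t)$ whenever $c>2$. Therefore one family of bounded-degree graphs works for all $t$ at once.
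\end{abstract}

\section{Introduction}

The rank of a polytope with respect to a family of cutting planes is the number of rounds of cuts needed to reach its integer hull. For split cuts \cite{CKS}, a polytope in $[0,1]^m$ has rank at most $m$, and Cornu\'ejols and Li \cite{CL} showed that a polytope with exponentially many facets attains this value. Dash and Dubey \cite{DD} proved that $O(m)$ inequalities can already force rank $\Omega(m)$, even for the stronger $t$-dimensional lattice cuts with $t$ fixed. They used the following polytopes, where $N(u)$ is the set of neighbors of a vertex $u$.

\begin{definition}
For a graph $G=(V,E)$, the \emph{Tseitin polytope} $P_{TS(G)}$ consists of all $x\in[0,1]^E$ such that
\begin{equation}\label{eq:ts}
\sum_{v\in N(u)\setminus W}x_{uv}+\sum_{v\in W}(1-x_{uv})\ge 1
\end{equation}
for every $u\in V$ and every $W\subseteq N(u)$ of even size.
\end{definition}

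Buresh-Oppenheim, Galesi, Hoory, Magen and Pitassi \cite{BGHMP} had shown that, when $G$ is a suitable expander, these polytopes have linear rank for Gomory--Chv\'atal and Lov\'asz--Schrijver cuts. Fleming et al.\ \cite{FGI} obtained a linear bound for semantic cutting planes. The proof in \cite{DD} adapts the one in \cite{BGHMP}, and it is the only earlier proof for lattice cuts that we know of. It builds a tree of half-integral points using two kinds of steps. One kind rounds up to $t$ coordinates. The other restores the expansion of the graph of fractional edges by removing a maximal poorly expanding set of vertices. A vertex budget is carried through the tree, and a final count separates the edges fixed by the two kinds of steps.

In this work we show that the repair steps, and the bookkeeping that goes with them, can be avoided. We use only averages of cosets of subspaces of the cycle space of $G$. Any $t$-dimensional lattice disjunction can be satisfied by passing to a subspace of codimension at most $t$ (Lemma~\ref{lem:parity}), so the dimension is the only quantity to track. Expansion is needed only for $G$ itself. The resulting bound matches that of \cite{DD} for $t=1$ and improves on it for $t\ge2$.

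Several ingredients come from earlier work. Induction on half-integral points goes back to Chv\'atal, Cook and Hartmann \cite{CCH}. Averaging the solutions of a system of equations modulo 2 is taken from \cite{BGHMP}, and treating the $t$ vectors of a disjunction by linear algebra modulo 2 is taken from \cite{DD}. Moving a violated parity constraint along a path, and keeping it in a giant component, are standard devices for Tseitin formulas; see for example \cite{Urq,PRST}. To our knowledge, Lemma~\ref{lem:parity} and the resulting induction on dimension are new in this setting.

Section~\ref{sec:prelim} contains the definitions and the statement of the theorem. Section~\ref{sec:sub} gives the linear algebra, and Section~\ref{sec:proof} completes the proof. Section~\ref{sec:other}, which the main proof does not use, recovers the version of the bound in \cite{DD} for abstract families of cuts.

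\section{Preliminaries}\label{sec:prelim}

We follow the notation of \cite{DD}. In particular, $\pi x$ is the inner product of $\pi$ and $x$, and $\ones$ is the all-ones vector.

\begin{definition}
Let $t$ be a positive integer. The \emph{$t$-dimensional lattice closure} of a convex set $Q\subseteq\R^E$ is
\[
tLC(Q)=\bigcap_{\pi^1,\dots,\pi^t\in\Z^E}\conv\{x\in Q:\pi^1x,\dots,\pi^tx\in\Z\}.
\]
Put $tLC^0(Q)=Q$ and $tLC^k(Q)=tLC(tLC^{k-1}(Q))$. The \emph{$t$-dimensional lattice rank} of $Q$ is the least $k$ with $tLC^k(Q)=\conv(Q\cap\Z^E)$.
\end{definition}

The $t$-branch split closure of Li and Richard \cite{LR} replaces each condition $\pi^jx\in\Z$ by a weaker one, $\pi^jx\notin(\pi^j_0,\pi^j_0+1)$ with $\pi^j_0\in\Z$. Lower bounds on lattice rank thus apply to $t$-branch split rank and, for $t=1$, to split rank.

Throughout, $G=(V,E)$ has an odd number $n\ge3$ of vertices and $P=P_{TS(G)}$. We identify a vector $y\in\{0,1\}^E$ with the edge set $\{e:y_e=1\}$, so that $y$ has a degree at each vertex. Such a vector violates \eqref{eq:ts} exactly when its edges at $u$ are the edges from $u$ to $W$. Hence it satisfies all the inequalities at $u$ if and only if its degree at $u$ is odd. As $n$ is odd, the degrees cannot all be odd. So $P$ has no integer point, and its rank is the least $k$ for which $tLC^k(P)$ is empty.

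\begin{definition}
The \emph{edge expansion} of $G$ is the largest $c$ such that at least $c|U|$ edges leave each set $U\subseteq V$ with $|U|\le n/2$.
\end{definition}

\begin{thm}\label{thm:main}
Suppose that $G$ has edge expansion $c>2$. Then, for every $t\ge1$, the $t$-dimensional lattice rank of $P$ is greater than $\frac{c-2}{2t}\,n$.
\end{thm}

Since $t+1\ge2$, and $|E|=dn/2$ in a $d$-regular graph, the main theorem of \cite{DD} follows.

\begin{cor}[{\cite[Theorem 1]{DD}}]\label{cor:dd}
If $c>t+1$, the $t$-dimensional lattice rank of $P$ is at least $\frac{c-(t+1)}{2t}|V|$. For $d$-regular $G$ this bound equals $\frac{c-(t+1)}{dt}|E|$.
\end{cor}

In Corollary~\ref{cor:dd} the degree has to grow with $t$, while in Theorem~\ref{thm:main} it does not. The rank is always at most $\lceil |E|/t\rceil$ \cite[Theorem 2]{DD}. For $d$-regular graphs with $d$ and $c>2$ fixed, Theorem~\ref{thm:main} is therefore tight up to a constant factor that is independent of $t$.

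\section{Subspaces and half-integral points}\label{sec:sub}

We regard $\{0,1\}^E$ as a vector space over $\F_2$ and write $\oplus$ for its addition. The \emph{support} $\supp L$ of a subspace $L$ is the union of the edge sets in $L$. For $y\in\{0,1\}^E$, let $b(y,L)\in\R^E$ be the average, over the reals, of the vectors in the coset $y\oplus L$. If $e\in\supp L$, then $z\mapsto z_e$ is a nonzero linear function on $L$, so it equals 1 on exactly half of $L$. Therefore
\begin{equation}\label{eq:coord}
b(y,L)_e=\begin{cases}\frac12&\text{if }e\in\supp L,\\ y_e&\text{otherwise.}\end{cases}
\end{equation}
If $M$ is a subspace of $L$, then $y\oplus L$ is a disjoint union of cosets of $M$, and so
\begin{equation}\label{eq:avg}
b(y,L)\in\conv\{b(y\oplus z,M):z\in L\}.
\end{equation}

\begin{lemma}\label{lem:parity}
Let $\pi^1,\dots,\pi^t\in\Z^E$. Every subspace $L\subseteq\{0,1\}^E$ has a subspace $M$ with $\dim M\ge\dim L-t$ such that $\pi^jb(y,M)\in\Z$ for all $j$ and all $y\in\{0,1\}^E$.
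\end{lemma}

\begin{proof}
For $A\subseteq E$, let $\Pi(A)\in\F_2^t$ list the parities of the $t$ sums $\sum_{e\in A}\pi^j_e$. Choose a maximal subspace $M\subseteq L$ with $\Pi(\supp M)=0$; the zero subspace shows that one exists. By \eqref{eq:coord}, every $\pi^jb(y,M)$ is an integer.

Let $S=\supp M$, and consider the linear map $z\mapsto\Pi(z\setminus S)$ from $L$ to $\F_2^t$. If $z$ is in its kernel, then the span of $M$ and $z$ has support $S\cup z$, and $\Pi(S\cup z)=\Pi(S)+\Pi(z\setminus S)=0$. By maximality, $z\in M$. Thus $M$ contains the kernel, whose dimension is at least $\dim L-t$.
\end{proof}

\section{Lower bound on lattice rank}\label{sec:proof}

Rounding an arbitrary set of edges, as in \cite{BGHMP,DD}, can leave a vertex with only one fractional edge, and the repair steps in those papers guard against this. It cannot happen to $b(y,L)$ if all members of $L$ have even degrees. We therefore work inside the \emph{cycle space} $\cyc$, which consists of the edge sets with even degree at every vertex. It is defined by $n$ equations over $\F_2$ that sum to zero, so $\dim\cyc>|E|-n$.

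Call a connected component \emph{giant} if it has more than $n/2$ vertices. A graph on $V$ has at most one such component. If $G$ has edge expansion $c$ and $A\subseteq E$, then
\begin{equation}\label{eq:giant}
|A|>|E|-cn/2\quad\Longrightarrow\quad (V,A)\text{ has a giant component.}
\end{equation}
Indeed, if no component is giant, then at least $c|U|$ edges of $G$ leave each component $U$. These edges lie outside $A$ and each is counted twice, so $|E\setminus A|\ge cn/2$.

We say that a subspace $L\subseteq\cyc$ is \emph{large} if $(V,\supp L)$ has a giant component. In that case we denote the vertex set of this component by $K(L)$ and put
\[
X(L)=\{b(y,L): y\in\{0,1\}^E\text{ has odd degree at every vertex outside }K(L)\}.
\]

\begin{lemma}\label{lem:points}
Let $L\subseteq\cyc$ be a large subspace. Then
\begin{enumerate}
\item[(a)] $X(L)\subseteq P$, and
\item[(b)] $X(L)\subseteq\conv X(M)$ for every large subspace $M\subseteq L$.
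\end{enumerate}
\end{lemma}

\begin{proof}
Let $x=b(y,L)$, where $y$ has odd degree outside $K(L)$. For $z\in L$, the degrees of $y\oplus z$ have the same parities as those of $y$.

(a) If $u\notin K(L)$, then every vector in $y\oplus L$ satisfies the inequalities \eqref{eq:ts} at $u$, and so does their average $x$. If $u\in K(L)$, then some $z\in L$ has an edge at $u$, and hence at least two. As $x$ equals $\frac12$ on both, the inequalities at $u$ hold again.

(b) Fix a vertex $v\in K(M)\subseteq K(L)$. Each vertex $u\ne v$ at which $y$ has even degree lies in $K(L)$, so $\supp L$ contains a path from $u$ to $v$. Adding this path to $y$ modulo 2 changes the parity only at $u$ and $v$, and by \eqref{eq:coord} it does not change $b(y,L)$. We may therefore assume that $y$ has odd degree at every vertex other than $v$. Then $b(y\oplus z,M)\in X(M)$ for all $z\in L$, and \eqref{eq:avg} gives $x\in\conv X(M)$.
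\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We show by induction on $k\ge0$ that, for every subspace $L\subseteq\cyc$,
\begin{equation}\label{eq:ind}
\dim L>|E|-cn/2+kt\quad\Longrightarrow\quad L\text{ is large and }X(L)\subseteq tLC^k(P).
\end{equation}
Such an $L$ is large by \eqref{eq:giant}, because $|\supp L|\ge\dim L$. The case $k=0$ is then Lemma~\ref{lem:points}(a). Let $k\ge1$, take any $\pi^1,\dots,\pi^t\in\Z^E$, and let $M\subseteq L$ be given by Lemma~\ref{lem:parity}. The induction hypothesis applies to $M$, so Lemma~\ref{lem:points}(b) yields
\[
X(L)\subseteq\conv X(M)\subseteq\conv\{x\in tLC^{k-1}(P):\pi^1x,\dots,\pi^tx\in\Z\}.
\]
Intersecting over all $\pi^1,\dots,\pi^t$ proves \eqref{eq:ind}.

As $c>2$, the graph $G$ is connected and has no bridge. Hence $\supp\cyc=E$, $K(\cyc)=V$ and $X(\cyc)=\{\frac12\ones\}$. Since $\dim\cyc>|E|-n$, we conclude from \eqref{eq:ind} that $\frac12\ones\in tLC^k(P)$ whenever $kt\le(c-2)n/2$.
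\end{proof}

\section{Other families of cutting planes}\label{sec:other}

Dash and Dubey obtain Corollary~\ref{cor:dd} from a statement about all families of cuts with a certain rounding property. For completeness, we show that this statement also follows quickly from Lemma~\ref{lem:points}.

Let $\cC(Q)$ be the closure of $Q$ under a family $\cC$ of cuts, and let $\cC^k(Q)$ be its $k$th iterate. A \emph{$t$-rounding} of $x\in\{0,\frac12,1\}^E$ is obtained by choosing at most $t$ fractional coordinates and setting them all to 0 or all to 1. The family has the \emph{$t$-rounding property} if $x\in\cC(Q)$ whenever $x$ has at least $t$ fractional coordinates and all its $t$-roundings lie in $Q$. As in \cite{DD}, the property is applied with $Q$ equal to the convex sets $\cC^k(P)$.

\begin{thm}[{\cite[Lemma 5]{DD}}]
Suppose that $G$ has edge expansion $c>t+1$ and that $\cC$ has the $t$-rounding property. Then the rank of $P$ with respect to $\cC$ is at least $\beta/t$, where $\beta=(c-t-1)n/2$.
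\end{thm}

\begin{proof}
Let $F\subseteq E$ with $|F|<\beta-t$. Starting from $G-F$, delete a cut of at most $t+1$ edges from the giant component for as long as this is possible. Each step shrinks or destroys that component, so there are at most $(n+1)/2$ steps. The number of missing edges is then less than $\beta-t+(t+1)(n+1)/2\le cn/2$, and by \eqref{eq:giant} a giant component remains. Thus $G-F$ has a $(t+2)$-edge-connected subgraph on more than $n/2$ vertices. Any two such subgraphs share a vertex, so the union $H_F$ of all of them is $(t+2)$-edge-connected too.

For a 2-edge-connected subgraph $H$ on more than $n/2$ vertices, write $X(H)$ for $X(L)$, where $L$ is the cycle space of $H$. Here $\supp L=E(H)$ and $K(L)=V(H)$. We prove by induction on $k\ge1$ that $X(H_F)\subseteq\cC^k(P)$ whenever $|F|+kt<\beta$.

A point $x\in X(H_F)$ has at least $t+2$ fractional coordinates. Round it on a set $J\subseteq E(H_F)$ with $|J|\le t$. The graph $H_F-J$ is 2-edge-connected and has the same vertices as $H_F$, so the rounded point lies in $X(H_F-J)$. If $k=1$, this set is contained in $P$ by Lemma~\ref{lem:points}(a). If $k\ge2$, then $H_{F\cup J}\subseteq H_F-J$, so Lemma~\ref{lem:points}(b) and induction give
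\[
X(H_F-J)\subseteq\conv X(H_{F\cup J})\subseteq\cC^{k-1}(P).
\]
In both cases the rounding property gives $x\in\cC^k(P)$.

Finally, $H_\emptyset=G$ because $c>t+1$. So the point $\frac12\ones\in P$ lies in $\cC^k(P)$ for all $k<\beta/t$.
\end{proof}

\end{document}
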